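# Equilibrium Design of Secure and Resilient Networks with Limited Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with limited repair faces small attacks, which cause temporary outages, and large attacks, which make repair uneconomical. We study the three-stage design, attack and recovery game of Chen, Touati and Zhu when the designer of an $n$-node network is willing to rebuild at most $k\le n-2$ links. Their description of the subgame perfect equilibrium (SPE) fails in this regime, and we correct and extend it. Let $c_D$ and $c_A$ be the costs of building and removing a link. We give the designer's equilibrium payoff and an optimal network in closed form when $c_A\ge c_D$, and for all costs when $n\ge(3k+2)(k+2)$. For $k=o(n)$, we determine asymptotically the redundancy that protection requires, throughout the range in which it is affordable. If $\sqrt{n\log n}\ll k\ll n$ and a spanning tree pays for itself before the attack, the network survives below, and is lost above, the threshold
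$$\frac{c_D}{c_A}=1+\frac{3k}{2n}\Big(1-\frac{1+o(1)}{2\log_2(n/k)}\Big).$$
We also show that an exact solution for all parameters would determine the orders of all cubic cages.

## I. Introduction

The operator of an infrastructure network can buy redundant links before an attack or replacement links after it. These decisions interact. An adversary who breaks the network into enough pieces makes repair unprofitable, and so turns a short outage into a permanent one. A good design must therefore control the cost of cutting the network into many parts, as well as the cost of cutting it in two.

Chen, Touati and Zhu [1] modeled this problem as a three-stage game. Their main result describes the SPE in two regimes. In Regime 1 the designer always repairs, and trees and Harary networks suffice. In Regime 2 at most $k\le n-2$ links are worth rebuilding. There, Lemmas 5 and 6 of [1] overestimate the cost of deterrence, omit a family of equilibria, and wrongly exclude protection against cheap attacks. Section VI gives a counterexample of each kind.

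This paper makes the following contributions to Regime 2.

1. We solve the game in closed form if $c_A\ge c_D$, if $n\ge(3k+2)(k+2)$, or if $c_D/c_A\ge2+c_D/(1-\tau)$, where $\tau$ is the attack time (Propositions 1 and 2). Some optimal networks contain a deliberately weak link, which draws the adversary into a repairable attack.
2. For the other parameters with $k=o(n)$, we determine the optimal redundancy asymptotically (Proposition 3). For $k\gg\sqrt{n\log n}$ and $\tau>(n-1)c_D$, this gives the survival threshold with a sharp second-order term (Proposition 5).
3. For the other parameters with $k$ proportional to $n$, we obtain only bounds (Proposition 4). We show that this case contains the cubic cage problem (Proposition 6).

### A. Related Work

The game, its five situations and the solution of Regime 1 are due to Chen, Touati and Zhu [1], [2]. Network design and defense without recovery is studied in [3], [4]. Nugraha *et al.* [5] study repeated attack and recovery on a given network.

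Our analysis leads to a generalization of Harary's problem [6]: minimize the number of links, given how many removals must be needed to create $j$ components. This measure of connectivity was introduced by Boesch and Chen [7]. In the notation of Definition 1 below, Sun, Zhang and Zhang [9] prove $\mu(n,k,t)\ge t$, settle $t=0,1$, and ask for the values at small $t$. Pan, Mao and Liu [8] study the structure and size of minimal graphs for $t=2$, so we claim no priority for the values in Lemma 4. Proposition 3 treats every fixed $t\ge2$ as well as growing $t$, provided $k=o(n)$ and $t=O(k^2/n)$.

Several tools are borrowed. Passing between sparse graphs and weighted cubic graphs is standard in girth problems; see [10]. Averaging over nonbacktracking walks follows Alon, Hoory and Linial [11]. Dense subgraphs are built from many trees with common leaves in [12], [13]. Our lower bound adapts that idea to degree three and arbitrary weights, and obtains a constant that matches random cubic graphs.

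### B. Organization of the Paper

Section II states the game, and Section III reduces it to two design problems. Section IV analyzes these problems. Section V treats the survival threshold and cages. Section VI gives examples, and Section VII concludes. The two longest proofs are in the appendices.

## II. Dynamic Game Formulation

A network is a simple graph on $n\ge5$ nodes. Fix $\tau,\tau_R>0$ with $\sigma:=1-\tau-\tau_R>0$. The game of [1] has perfect information and three stages:

1. At time $0$, the designer $D$ builds a link set $\mathcal E_1$.
2. At time $\tau$, the adversary $A$ removes $\mathcal E_A\subseteq\mathcal E_1$.
3. At time $\tau+\tau_R$, $D$ adds a link set $\mathcal E_2$.

Let $T_c$ be the total time in $[0,1]$ during which the network is connected. With $c_D,c_A>0$, the payoffs are
$$U_D=T_c-c_D(|\mathcal E_1|+|\mathcal E_2|),\qquad U_A=1-T_c-c_A|\mathcal E_A|.$$
As in [1], $A$ breaks ties toward more removals and $D$ toward fewer links. Put
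$$k=\Big\lceil\frac{\sigma}{c_D}\Big\rceil-1,\quad p=\Big\lfloor\frac{\tau_R}{c_A}\Big\rfloor+1,\quad q=\Big\lfloor\frac{1-\tau}{c_A}\Big\rfloor+1,\quad u=\Big\lfloor\frac{\sigma}{c_A}\Big\rfloor+1,$$
and $t_1=q-k-1$, $t_2=u-k$. Thus $k<\sigma/c_D\le k+1$.

## III. Dynamic Game Analysis

Every play falls into one of the situations of Table I, numbered as in [1].

**Table I.** Whether the network is connected in each period.

| Situation | Initially | After the attack | At the end |
|---|---|---|---|
| 1 | yes | yes | yes |
| 2 | yes | no | yes |
| 3 | yes | no | no |
| 4 | no | no | yes |
| 5 | no | no | no |

Let $\lambda_j(G)$ be the least number of links whose removal leaves at least $j$ components, with $\lambda_j=\infty$ for $j>n$. Write $\lambda=\lambda_2$.

**Lemma 1.** *A connected initial network leads to Situation 1 if and only if $\lambda\ge p$ and $\lambda_{k+2}\ge q$. It leads to Situation 2 if and only if $\lambda<p$ and $\lambda_{k+2}-\lambda\ge u$. In the latter case $A$ removes a minimum cut and $D$ adds one link.*

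*Proof.* The designer reconnects $j\ge2$ components exactly when $(j-1)c_D<\sigma$, that is, when $j\le k+1$. In increasing order of size, the candidates for an optimal attack are therefore:

- the empty attack, with payoff $0$;
- if $k\ge1$, a minimum cut, with payoff $\tau_R-c_A\lambda$;
- a smallest attack leaving $k+2$ components, with payoff $1-\tau-c_A\lambda_{k+2}$.

The first is chosen exactly when the others have negative payoff. The second is chosen exactly when its payoff is nonnegative and strictly exceeds that of the third. These are the stated conditions, and they remain valid for $k=0$ because $q\ge p$ and $u\ge1$. A minimum cut leaves two components. ∎

Let $m_i$ be the least number of links in a network leading to Situation $i$, with $m_i=\infty$ if there is none.

**Lemma 2.** *The designer's equilibrium payoff is*
$$U_D^*=\max\{1-c_Dm_1,\ \ 1-\tau_R-c_D(m_2+1),\ \ \tau-(n-1)c_D,\ \ \sigma-(n-1)c_D,\ \ 0\}.\tag{1}$$
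*If an SPE is in Situation $i$, then the $i$th term attains the maximum.*

*Proof.* The $i$th term bounds the payoff in Situation $i$. The first two terms are attained when finite. A tree guarantees at least the third term, and the empty network guarantees the larger of the last two. ∎

The first and second terms of (1) exceed the third by, respectively,
$$1-\tau-c_D(m_1-n+1)\qquad\text{and}\qquad\sigma-c_D(m_2-n+2).\tag{2}$$

## IV. SPE Analysis of the Dynamic Game

By Harary's theorem [6], the least number of links in a network with $\lambda\ge j$ is $H(j)=\lceil jn/2\rceil$ for $2\le j<n$. Set $H(1)=n-1$, and $H(j)=\infty$ for $j\ge n$.

Let $\beta(G)$ be the dimension of the binary cycle space of $G$. For connected $G$ this is the number $|E(G)|-n+1$ of redundant links.

**Definition 1.** For $0\le k\le n-2$, let $\mu(n,k,t)$ be the least $\beta(G)$ over connected simple $n$-node graphs with $\lambda_{k+2}(G)\ge k+1+t$, or $\infty$ if there is none. It is nondecreasing in $t$.

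**Definition 2.** The *waste* of a link set $F$ is $r(F)=\beta(G)-\beta(G-F)$. Put $M_s(G)=\max\{|F|:r(F)\le s\}$.

Removing $F$ creates $|F|-r(F)$ additional components. The waste is the cographic rank of $F$: it is the rank of the coordinate functionals $z\mapsto z_e$, $e\in F$, on the cycle space. Hence it is monotone and subadditive. A bridge has the zero functional, and the links on a subdivided link share one functional. So replacing each link by a path of at most $\ell$ links multiplies $M_s$ by at most $\ell$.

**Lemma 3.** *Let $G$ be connected, $0\le k\le n-2$ and $s\ge0$. Then $\lambda_{k+2}\le\beta+k+1$. Moreover, $\lambda_{k+2}\ge k+s+2$ if and only if $\beta\ge s+1$ and $M_s\le k+s$.*

*Proof.* For the first claim, cut down to a spanning tree and remove $k+1$ more links. We may thus assume $\beta\ge s+1$, so $G$ has at least $k+s+1$ links. A set of exactly $k+s+1$ links leaves at least $k+2$ components if and only if its waste is at most $s$. The claim follows by monotonicity. ∎

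### A. Regime 1: $k\ge n-1$

Here $\lambda_{k+2}=\infty$. Lemma 1 gives $m_1=H(p)$, with $m_2=n-1$ if $p\ge2$ and $m_2=\infty$ otherwise. This recovers the solution in [1].

### B. Regime 2: Closed-Form Solutions

From now on $k\le n-2$, so the fourth term of (1) is at most $0$. If $k=0$, Lemma 1 gives $m_1=H(q)$ and $m_2=\infty$. If $p=1$, it gives $m_2=\infty$.

**Proposition 1.** *Let $1\le k\le n-2$, and suppose that $c_A\ge c_D$ or $n\ge(3k+2)(k+2)$. Then (1) holds with $m_1,m_2$ replaced by the link counts in Table II. If the first or second term attains the maximum, the listed network is optimal for $D$.*

**Table II.** Candidate equilibrium networks.

| Situation | Condition | Network | Links |
|---|---|---|---|
| 1 | $p=1$, $t_1\le0$ | tree | $n-1$ |
| 1 | $p=t_1=1$, or $p=2$ and $t_1\le1$ | ring | $n$ |
| 1 | $p\le2$, $t_1\ge2$ | subdivided cubic graph of Lemma 4 | $n+\lceil\frac{n}{3k+2}\rceil$ |
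| 1 | $p\ge3$ | Harary network | $H(p)$ |
| 2 | $p\ge2$, $t_2\le0$ | tree | $n-1$ |
| 2 | $p\ge2$, $t_2=1$ | ring with a pendant node | $n$ |
| 2 | $p\ge2$, $t_2\ge2$ | graph of Lemma 4 for $(n-1,k-1)$, with a pendant node | $n+\lceil\frac{n-1}{3k-1}\rceil$ |

The proof rests on two lemmas.

**Lemma 4.** *For $n\ge4$ and $0\le k\le n-2$, we have $\mu(n,k,t)=0$ for $t\le0$, $\mu(n,k,1)=1$, and $\mu(n,k,2)=1+\lceil n/(3k+2)\rceil$.*

*Proof.* Trees have $\lambda_{k+2}=k+1$, and the ring has $\lambda_{k+2}=k+2$.

Let $t=2$. By Lemma 3, a feasible graph has $\beta=b+1\ge2$ and $M_1\le k+1$. It has $n+b$ links, so Lemma 6(a) below gives $M_1\ge(n+b)/(3b)$. Hence $b\ge n/(3k+2)$.

For $k=0$, Harary's theorem attains this bound. For $k\ge1$, put $b=\lceil n/(3k+2)\rceil$. Take a 3-edge-connected cubic multigraph on $2b$ nodes: three parallel links if $b=1$, and a Harary network otherwise. It has $M_1=1$. Since $0\le n-2b\le3bk$, we can spread the other nodes as evenly as possible over its links, with at most $k$ on each. The result is simple because $n\ge4$, and it has $M_1\le k+1$. Apply Lemma 3. ∎

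**Lemma 5.** *Let $1\le k\le n-2$.*

*(a) If $p\le2$, then $m_1=n-1+\mu(n,k,\max\{t_1,p-1\})$.*

*(b) If $p\ge2$, then $m_2=n-1+\mu(n-1,k-1,t_2)$. It is attained by adding a pendant node to an optimal $(n-1)$-node graph.*

*(c) If $p\ge3$, then $m_1\ge H(p)$, with equality when $c_A\ge c_D$. If instead $c_A<c_D$ and $n\ge2k+6$, then $1-c_DH(p)<\tau-(n-1)c_D$.*

*Proof.* (a) The case $p=1$ is Lemma 1. Let $p=2$. A connected bridgeless network has $M_0=0$, so $\lambda_{k+2}\ge k+2$ by Lemma 3. This gives the lower bound.

Conversely, an optimal graph for $t=\max\{t_1,1\}$ contains a cycle. If it has a bridge, contract the bridge and subdivide a link on a cycle. This preserves simplicity, $n$ and $\beta$. It replaces a zero functional by a nonzero one, so no $M_s$ increases. Repeating removes all bridges, and Lemma 3 shows that the graph remains feasible.

(b) Suppose that $G$ leads to Situation 2. Delete all but one link of a minimum cut. The result is connected, with $\lambda=1$ and $\lambda_{k+2}\ge u+1$. So we may restrict attention to networks with a bridge $e$.

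Exchanging an attacked link for $e$ never decreases the number of components. Hence $\lambda_{k+2}(G)=1+\lambda_{k+1}(G/e)$, and the condition of Lemma 1 becomes $\lambda_{k+1}(G/e)\ge k+t_2$. Every connected simple $(n-1)$-node graph arises as $G/e$ by adding a pendant node.

(c) The lower bound is Harary's. If $c_A\ge c_D$, then $\sigma/c_A\le k+1$, so
$$q\le p+k+1,\qquad u\le k+2.\tag{3}$$
When $\lambda\ge p$, counting the links leaving each component gives $\lambda_{k+2}\ge\lceil p(k+2)/2\rceil\ge p+k+1\ge q$.

If $c_A<c_D$, then $\tau_R/c_D<p$, so
$$(1-\tau)/c_D<p+k+1.\tag{4}$$
For $n\ge2k+6$ we have $H(p)-n+1\ge(p-2)(k+3)+1\ge p+k+1$. Now use (2). ∎

Inequalities (3) and (4) hold for every $p$ under their respective cost assumptions.

*Proof of Proposition 1.* By Lemmas 4 and 5, the table entries are lower bounds on $m_1$ and $m_2$, and the rows with trees and rings are exact. If $c_A\ge c_D$, then (3) gives $t_1\le p$ and $t_2\le2$, so every row is exact.

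Otherwise $c_A<c_D$ and $n\ge(3k+2)(k+2)\ge2k+6$. The third row then has at least $k+3$ redundant links, and the last row has at least $k+1$. By (2), (4) and Lemma 5(c), these rows and the Harary row all pay strictly less than the third term of (1). So neither their listed values nor their true values affect the maximum. ∎

**Proposition 2.** *If $k\le n-2$ and $c_D/c_A\ge2+c_D/(1-\tau)$, then $U_D^*=\max\{0,\tau-(n-1)c_D\}$, attained by the empty network or a tree.*

*Proof.* Put $B=(1-\tau)/c_D>k$. Then $q>2B+1$ and $u>2\sigma/c_D$. By Lemmas 1 and 3, Situation 1 requires $\beta\ge q-k-1>B$, and Situation 2 requires $\beta\ge u-k>\sigma/c_D$. Both quantities in (2) are negative. ∎

### C. Regime 2: The Remaining Cost Ratios

For $n\ge2k+6$, Lemmas 2 and 5 express $U_D^*$ through $\mu$ alone, whatever the costs. The next result evaluates $\mu$.

**Proposition 3.** *Suppose that $k/n\to0$ and $2\le t=O(k^2/n)$, and put $L=\log_2(n/k)$. Then*
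$$\mu(n,k,t)=(1+o(1))\frac{(2t-3)n}{3k}.\tag{5}$$
*If also $t/L\to\infty$, then*
$$\mu(n,k,t)=\frac{2tn}{3k}\Big(1+\frac{1+o(1)}{2L}\Big).\tag{6}$$

*Remark.* The upper bound on $t$ loses nothing for the game when $k=o(n)$. If Proposition 1 does not apply, then $c_A<c_D$ and $k^2/n$ is bounded below. By (2), (4) and Lemma 5(c), $D$ buys at most $k+3$ redundant links. By (5), the value $t=2+\lceil6k^2/n\rceil$ already needs at least $(4-o(1))k$.

Proposition 3 follows from a lemma on attacks and a lemma on designs. The first concerns multigraphs, possibly disconnected and with loops, carrying nonnegative link weights $w$. For these, $M_s=\max\{w(F):r(F)\le s\}$.

**Lemma 6.** *Let a multigraph have total weight $W$ and $\beta=b+1$. Let $1\le s\le b$ and $\omega=W/(3b)$.*

*(a) $M_1\ge\omega$ and $M_s\ge(2s-2)\omega$.*

*(b) $M_s\ge(2s-1)W/(3b+2s^2)$.*

*(c) For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. If $\Lambda\ge C$, $s\ge C\Lambda$ and $b\le2^\Lambda s$, then $M_j\ge(2+(1-\varepsilon)/\Lambda)j\omega$ for some $1\le j\le s$.*

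*(d) If $\Lambda=\log_2(b/s)\to\infty$ and $s/\Lambda\to\infty$, then $M_s\ge(2+(1-o(1))/\Lambda)s\omega$.*

*Proof.* See Appendix A. ∎

**Lemma 7.** *(a) For fixed $s\ge1$ and all large even $N$, some connected simple cubic graph on $N$ nodes has $M_s\le2s-1$.*

*(b) Fix $\varepsilon>0$. Let $\zeta>0$ be sufficiently small and put $\xi=(1+\varepsilon)/\log_2(1/\zeta)$. If $N$ is even and $1\le s\le\zeta N/36$, then some such graph has $M_s\le s+s/(1-\xi)$.*

*Proof.* See Appendix B. ∎

*Proof of Proposition 3.* Put $s=t-1$, so that $s/k=O(k/n)=o(1/L)$. By passing to subsequences, assume that $s$ is fixed or $s\to\infty$.

For the upper bound, let $Q=2s-1$ in the first case. In the second, let $Q=s+s/(1-\xi)$, with $\zeta=54k/n$ and $\xi$ as in Lemma 7(b). Put $\ell=\lfloor k/Q\rfloor$ and $b=\lceil n/(3\ell-1)\rceil$. Since $2b\ge2ns/(3k)$, Lemma 7 gives a cubic graph on $2b$ nodes with $M_s\le Q$.

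As $2b\le n\le(3\ell-1)b$, this graph has an $n$-node subdivision with paths of at most $\ell$ links. The subdivision has $M_s\le\ell Q\le k$. By Lemma 3,
$$\mu\le b+1=\frac{Qn}{3k}\big(1+O(k/n)\big).$$
Since $\varepsilon$ is arbitrary, this proves the upper bounds in (5) and (6).

For the lower bound, take an optimal graph with unit weights and write $\beta=b+1$. It has $W\ge n$, $b\ge s$ and $M_s\le k+s$. Lemma 6(b) gives (5) for fixed $s$, and Lemma 6(a) gives it for $s\to\infty$. Consequently $\log_2(b/s)=L+O(1)$. If $t/L\to\infty$, Lemma 6(d) now gives
$$b\ge\Big(2+\frac{1-o(1)}{L}\Big)\frac{sn}{3(k+s)},$$
which proves (6). ∎

Without the assumption $k=o(n)$, we have bounds whose ratio is at most $2(t-1)/(t-2)$.

**Proposition 4.** *For $3\le t\le k+2\le n$,*
$$1+\frac{(2t-4)n}{3k+t+1}\le\mu(n,k,t)\le1+\frac{(t-1)(n-1)}{k+1}.$$

*Proof.* With $\beta=b+1$, Lemmas 3 and 6(a) give $(2t-4)(n+b)\le3b(k+t-1)$. This is the lower bound.

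For every $m$ with $n-1\le m\le\binom n2$, Ruciński and Vince [14] give a graph with $n$ nodes and $m$ links in which any $v\ge1$ nodes span at most $m(v-1)/(n-1)$ links. Summing over components shows that it is connected and that $\lambda_{k+2}\ge m(k+1)/(n-1)$. Take $m=n+\lfloor(t-1)(n-1)/(k+1)\rfloor\le2n-1$. Then $\lambda_{k+2}>k+t$. ∎

## V. Network Resilience and the Cost of Attack

### A. The Survival Threshold

The network *survives* if it is connected both initially and at the end, that is, in Situations 1 and 2.

**Proposition 5.** *Suppose that $k/n\to0$, $k/\sqrt{n\log n}\to\infty$ and $\tau>(n-1)c_D$. Put $L=\log_2(n/k)$ and fix $\varepsilon\in(0,1)$. For all large $n$:*

*(a) If $\dfrac{c_D}{c_A}\le1+\dfrac{3k}{2n}\Big(1-\dfrac{1+\varepsilon}{2L}\Big)$, the network survives in every SPE.*

*(b) If $\dfrac{c_D}{c_A}\ge1+\dfrac{3k}{2n}\Big(1-\dfrac{1-\varepsilon}{2L}\Big)$, then in every SPE $D$ builds a tree, $A$ removes $k+1$ links, and $D$ does not repair.*

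*Proof.* Put $\rho=c_D/c_A$. The third term of (1) exceeds the last two, so only the signs in (2) matter. For integers
$$t=\frac{3k^2}{2n}\Big(1-\frac{1\pm\varepsilon}{2L}\Big)+O(1),$$
formula (6) shows that both $\mu(n,k,t)$ and $\mu(n-1,k-1,t)$ equal
$$k\mp(\varepsilon+o(1))\frac{k}{2L},\qquad\text{where } k/L\to\infty.\tag{7}$$

(a) We have $t_2\le(\rho-1)k+3$, and the same bound holds for $t_1$ if $p=1$. By (7), Lemma 5 and monotonicity, Situation 1 (if $p=1$) or Situation 2 (if $p\ge2$) needs at most $k-1$ redundant links. Since $\sigma>kc_D$, the corresponding quantity in (2) is positive.

(b) Here $c_A<c_D$ and $t_1,t_2\ge(\rho-1)k-1$. If $p\ge3$, Lemma 5(c) excludes Situation 1. In the other cases, (7) and Lemma 5 show that Situations 1 and 2 need more than $k+3$ redundant links. By (2) and (4), they pay strictly less than the third term of (1). The SPE is therefore in Situation 3, with $n-1$ links. ∎

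### B. Equilibria and Cubic Cages

A *$(3,g)$-cage* is a smallest cubic graph of girth $g$. Its order is listed as unknown for $g\ge13$ in [16]. It is a 3-connected graph, and its order increases with $g$ [15].

**Proposition 6.** *Let $g\ge5$. For even $n\ge2g$, consider the game with*
$$c_D=\frac1{4n},\qquad\sigma=(n-g+1)c_D,\qquad c_A=\frac{\sigma}{3n/2-g-1},\qquad\tau_R=2c_A.$$
*Then $U_D^*\le5/8$, and the least such $n$ with $U_D^*=5/8$ is the order of a $(3,g)$-cage.*

*Proof.* We have $k=n-g$, $p=3$, $q=3n/2-g+2$ and $u=q-2$. Situation 2 needs $\beta\ge u-k=n/2$, so the second term of (1) is below $5/8$. Since $k\ge n/2$, so is the third. The last two are at most $0$. The first term is at most $5/8$, with equality exactly when some 3-edge-connected cubic graph on $n$ nodes has $\lambda_{k+2}\ge q$.

This inequality says that every spanning subgraph with at least $n-g+2$ components has at most $g-2$ links. It holds if the girth is at least $g$, since such a subgraph is then a forest. It fails if there is a shorter cycle, since that cycle extends to a connected subgraph with $g-1$ nodes and $g-1$ links. Finally, the Moore bound shows that a $(3,g)$-cage has at least $2g$ nodes. ∎

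## VI. Case Studies

The following instances satisfy the standing assumptions of [1].

*Cheaper deterrence.* Let $n=20$, $c_A=c_D=0.01$, $\tau=0.918$ and $\tau_R=0.016$. Then $k=6$, $p=2$ and $t_1=2$. Lemma 6 of [1] prescribes 25 links, with $U_D=0.75$. By Proposition 1, it is optimal to join two nodes by three paths of seven links each. This uses 21 links and gives $U_D^*=0.79$. In this row of Table II, the number of links beyond a ring falls from about $3n/(2k)$ in [1] to $\lceil n/(3k+2)\rceil$.

*A deliberately weak link.* Keep $n$ and the costs, and let $\tau=0.908$ and $\tau_R=0.026$. The results of [1] predict an unrepaired tree, with $U_D=0.718$. A 19-node ring with one pendant node does better. Cutting the pendant link pays $A$ $0.016$, while preventing repair takes eight removals and pays $0.012$. So $A$ cuts the pendant link and $D$ repairs it. Proposition 1 gives $U_D^*=0.764$.

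*Deterring a cheap attack.* Let $n=10$, $c_D=0.05$, $c_A=0.03$, $\tau=0.65$ and $\tau_R=0.07$. Then $k=5$, $p=3$ and $q=12$. Lemma 6 of [1] excludes Situation 1, and the predicted payoff is $0.20$. However, the Petersen graph has $\lambda=3$ and $\lambda_7=12$, so it deters every attack. It has $H(3)=15$ links, and Situation 2 pays at most $0.18$ by Lemmas 1 and 3. Hence $U_D^*=0.25$.

## VII. Conclusion

With limited recovery, the equilibrium depends on both the minimum cut and the minimum $(k+2)$-way cut. We solved the game exactly when attacks cost at least as much as links, when $n\ge(3k+2)(k+2)$, and when attacks are sufficiently cheap. For the other parameters with $k=o(n)$, subdivided random cubic graphs use asymptotically the least redundancy. The other parameters with $k$ proportional to $n$ remain open beyond Proposition 4, and they include the cubic cage problem.

## Appendix A: Proof of Lemma 6

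We may assume $W>0$ and scale so that $\omega=1$.

**Reduction to cubic multigraphs.** Apply the following operations as long as possible:

- identify two nodes in different components;
- delete a leaf, moving the weight of its link to any remaining link;
- suppress a node of degree two, adding the two weights;
- split a node of degree at least four into two nodes of degree at least three, joined by a link of weight zero.

Each operation preserves $W$ and the cycle space. By the description of $r$ through functionals, none increases any $M_j$. We may therefore assume that the multigraph is connected and cubic, with $2b$ nodes and $3b$ links of mean weight $1$. In particular, $M_1\ge1$.

For a nonempty proper node set $S$, let $I(S)$ be the set of links meeting $S$, and put $\hat r(S)=|I(S)|-|S|$. Removing $I(S)$ creates at least $|S|$ additional components. Hence
$$r(I(S))\le\hat r(S),\qquad1\le\hat r(S)\le2|S|.\tag{8}$$

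**Walks.** Each link, including each loop, has two opposite *darts* $h,\bar h$. The *successors* $h',h''$ of $h$ are the two darts other than $\bar h$ that leave its head. Each dart also has two predecessors.

A *walk* of length $d$ is a sequence $(h_0,\dots,h_d)$ in which each dart succeeds the previous one. It *visits* the heads of $h_0,\dots,h_{d-1}$. Let $f_i$ be the successor of $h_{i-1}$ other than $h_i$. The *list* of the walk is $h_0,f_1,h_1,\dots,f_d,h_d$, regarded as a sequence of links. In a uniformly random walk, each $h_i$ and each $f_i$ is uniform.

A *piece of price $j\ge1$* is a link set of waste at most $j$. Suppose that a walk of length $d\ge1$ visits $d$ distinct nodes, forming a proper subset $S$. Its list contains each link of $I(S)$ once or twice. Let $X$ be the set of links listed twice, so that $\hat r(S)+|X|=d+1$. This gives two facts.

- **(P1)** The list splits into pieces of total price $d+1$: the set $I(S)$ at price $\hat r(S)$, and the single links of $X$ at price $1$ each. For $d=0$, the list is one piece of price $1$.
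- **(P2)** If the head of $h_d$ lies in $S$, then $h_d\in X$. So the list without its last entry splits into such pieces of total price $d$.

### Proof of (a)

We use induction on $s$, the case $s=1$ being trivial. Suppose first that $M_j\ge2j$ for some $1\le j\le s$. If $j=s$ we are done. Otherwise choose $F$ with $r(F)=j$ and $w(F)\ge2j$, enlarging it if necessary. Put $y=(2(s-j)-2)/(3(b-j))\le1$. Induction in $G-F$ gives
$$M_s\ge w(F)+y(3b-w(F))\ge2j+y(3b-2j)\ge2s-2.$$

We may now assume that every piece of price $j\le s$ weighs less than $2j$. The successor digraph has all in-degrees and out-degrees equal to two, so its arcs decompose into closed walks. The quantity $w(h_{i-1})+w(f_i)-2$ has mean zero over these arcs, so some closed walk has a nonnegative sum. Start it at a minimum of its partial sums and repeat it. This gives an infinite walk with
$$\sum_{i=1}^d\big(w(h_{i-1})+w(f_i)\big)\ge2d\qquad\text{for all }d.\tag{9}$$

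Let $S_d$ be the set visited in the first $d$ steps. Stop at the first $d\ge1$ for which $\hat r(S_d)=s$ or the head of $h_d$ lies in $S_d$. The value $\hat r(S_d)$ starts at $2$ or less, rises by at most one per step, and is at least $b$ if $|S_d|=2b-1$. So when we stop, $S_d$ is proper and $\hat r(S_d)\le s$.

If the head of $h_d$ lay in $S_d$, then (P2) would contradict (9). Hence $\hat r(S_d)=s$. Now (P1) and (9) give $w(I(S_d))\ge2d-2|X|=2s-2$. ∎

### Proof of (b)

For $j=1,\dots,s$ in turn, choose $\lfloor s/j\rfloor$ link sets of waste at most $j$. Choose each with maximum weight among those disjoint from all earlier choices. By subadditivity, their union $Z$ has weight at most $sM_s$.

Let $w'$ equal $w$ outside $Z$ and zero on $Z$. By averaging, some walk of length $s-1$ has a list of $w'$-weight at least $(2s-1)(W-sM_s)/(3b)$. Cut this walk whenever it returns to a node visited since the previous cut. Applying (P2) at each cut and (P1) to the last part splits its list into pieces of total price $s$.

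There are at most $\lfloor s/j\rfloor$ pieces of price $j$. For such a piece $F$, the set $F\setminus Z$ was eligible at every choice made for $j$. So each set chosen for $j$ has $w$-weight at least $w'(F)$. Replacing the pieces by separately chosen sets, which are disjoint, gives $M_s\ge(2s-1)(W-sM_s)/(3b)$. Rearranging proves (b). ∎

### Proof of (c)

Put
$$\theta=2+\frac{1-\varepsilon}{\Lambda},\qquad\delta=\frac{\varepsilon}{40},\qquad J=\lfloor1/\delta\rfloor+1,\qquad d=\Big\lceil\Big(1+\frac\varepsilon2\Big)\frac\Lambda2\Big\rceil.$$
Throughout, $C$ is sufficiently large in terms of $\varepsilon$. Suppose, for a contradiction, that $M_j<\theta j$ for all $1\le j\le s$.

*Step 1: capacities.* Give each link $e$ the capacity $x_e=1-w(e)/\theta\in(0,1]$. The mean capacity is at least $1/2$. Call a node set $S$ *small* if $|S|\le s/2$. By (8), a nonempty small set has $w(I(S))<\theta\hat r(S)$, and so $x(I(S))\ge|S|$.

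This holds for every subset of a small set $S$. By the fractional form of Hall's theorem, we can divide the capacity of each link between its ends so that every node of $S$ receives at least $1$. Fix such a division for each small $S$, and let $a(h)\in[0,1]$ be the share given to the head of $h$. Then $a(h)+a(\bar h)=x_h$. If the head of $h$ is in $S$, then
$$a(h)\ge a(h')+a(h'')-\gamma(h),\qquad\text{where }\gamma(h):=x_{h'}+x_{h''}-1.\tag{10}$$
The mean of $\gamma$ over darts is $\eta=1-2/\theta\le(1-\varepsilon)/(2\Lambda)$.

*Step 2: trees.* A *tree at $h$* is a finite, possibly empty, prefix-closed set $T$ of walks beginning with $h$. Let $\gamma(T)$ be the sum of $\gamma$ over their last darts. Let $\partial T$ be the set of minimal walks beginning with $h$ that are not in $T$. If $S$ contains the head of the last dart of every walk in $T$, then summing (10) gives
$$1\ge a(h)\ge\sum_{P\in\partial T}a(\text{last dart of }P)-\gamma(T).\tag{11}$$

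Let $\phi_j(h)$ be the maximum of $-\gamma(T)$ over trees at $h$ with $|T|\le j$. By (11), $0\le\phi_j\le1$ for $j\le s/2$. Joining trees at $h'$ and $h''$ gives
$$\phi_{2j+1}(h)\ge\phi_j(h')+\phi_j(h'')-\gamma(h).$$
The means over darts therefore satisfy $\bar\phi_{2j+1}-\eta\ge2(\bar\phi_j-\eta)$. Iterate this $i$ times from $j=d$, where $i$ is maximal with $2^i(d+1)\le s/2$. We obtain
$$\bar\phi_d\le\eta+2^{-i}\le\eta+4(d+1)/s.$$

*Step 3: cheap walks.* Define the cost of a walk $P=(h_0,\dots,h_d)$ by
$$\kappa(P)=\phi_d(h_0)+\sum_{i<d}\gamma(h_i).$$
It is nonnegative, because the proper prefixes of $P$ form a tree of size $d$. The mean cost is at most
$$(d+1)\eta+\frac{4(d+1)}s\le\frac14-\frac\varepsilon8+\frac1\Lambda+\frac{4(d+1)}s\le\frac14-4\delta.$$

Let $\bar\kappa(h)$ be the mean cost of the $2^d$ walks of length $d$ ending in $h$. Call a link *good* if $x_h-\bar\kappa(h)-\bar\kappa(\bar h)\ge4\delta$. This quantity is at most $1$ and has mean at least $8\delta$. So at least $12\delta b$ links are good.

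A walk of length $d$ ending in a dart $h$ of a good link is *cheap* if its cost is at most $\bar\kappa(h)+\delta$. Since $\bar\kappa(h)+\delta\le1$, Markov's inequality shows that at least $\delta2^d$ cheap walks end in each such dart. These notions do not depend on $S$.

Given a small set $S$, call $h$ *active* if $a(h)\ge\bar\kappa(h)+2\delta$. Every good link has an active dart.

**Claim.** *Among cheap walks that visit only nodes of $S$ and end in active darts, no $J$ have the same first dart.*

Suppose that distinct such walks $P_1,\dots,P_J$ begin with $h$. Build the tree $T$ of their proper prefixes one walk at a time. When $P_i$ is added, its prefixes already present form a tree of size at most $d$, whose $\gamma$-value is at least $-\phi_d(h)$. So $\gamma(T)$ rises by at most $\kappa(P_i)$. Each $P_i$ lies in $\partial T$, and its last dart has share at least $\kappa(P_i)+\delta$. Now (11) gives $1\ge J\delta$, which is false. This proves the claim.

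*Step 4: cheap walks have many starting darts.* Call a dart of a good link *blocked* if $J$ cheap walks ending in it have a common first dart.

Suppose that at least $6\delta b$ darts are blocked. Then at least $6\delta^2b2^d$ cheap walks end in their reverses. There are $6b$ darts and $\delta^22^d\ge J$, so $J$ of these walks have a common first dart. For each of them, also take $J$ walks witnessing that the reverse of its last dart is blocked.

The set $S$ visited by all these walks has at most $(J+J^2)d\le s/2$ nodes. By the claim, the blocked darts concerned are inactive. Their reverses are thus active, and the first $J$ walks contradict the claim.

Hence at least $6\delta b$ good links have no blocked dart. For each dart $h$ of such a link, the set $B(h)$ of first darts of cheap walks ending in $h$ has size at least $\alpha:=\delta2^d/J$.

*Step 5: random starting darts.* Put $R=\lfloor s/(8Jd)\rfloor\ge s/(16Jd)$. Draw two independent samples, each consisting of $R$ independent uniform darts. Fix a dart $h$ on each link from the end of Step 4. Call the link *hit* if the first sample meets $B(h)$ and the second meets $B(\bar h)$.

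Each of these two events has probability at least $\frac12\min\{1,\alpha R/(6b)\}$. The expected number of hit links is therefore at least
$$\min\Big\{\frac{3\delta b}{2},\ \frac{\delta\alpha^2R^2}{24b}\Big\}\ge2JR.$$
For the first entry of the minimum, use $2JR\le b/(4d)$. For the second, use
$$\frac{\alpha^2R}{b}\ge\frac{\delta^2\,2^{\varepsilon\Lambda/2}}{16J^3d},$$
which tends to infinity with $\Lambda$.

Fix samples that hit at least $2JR$ links, and keep exactly $2JR$ of those links. For each, choose two cheap walks starting in the samples, one ending in each of its darts. The set $S$ that these walks visit has at most $4JRd\le s/2$ nodes. Each kept link has an active dart, so we obtain $2JR$ distinct cheap walks ending in active darts. They have at most $2R$ first darts, so $J$ of them share one. This contradicts the claim. ∎

### Proof of (d)

We may assume $M_s<3s$. Fix $\varepsilon\in(0,1)$, and put
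$$s'=\lfloor\varepsilon s\rfloor,\qquad\Lambda'=\log_2(b/s')=\Lambda+O(1),\qquad\theta=2+\frac{1-\varepsilon}{\Lambda'},\qquad\nu=1-2^{-\Lambda}.$$
Whenever $r(F)\le s$, the value of $\omega$ for $G-F$ is at least $(3b-3s)/(3b)=\nu$.

Among sets with $r(F)\le s$ and $w(F)\ge\nu\theta r(F)$, choose one maximizing $j=r(F)$. If $j\le s-s'$, then (c), applied to $G-F$ with $s'$ and $\Lambda'$, extends $F$ to such a set of larger waste. Hence $j>(1-\varepsilon)s$. Applying (a) to $G-F$ if $j<s$, we get
$$M_s\ge\nu\big(\theta j+2(s-j)-2\big)\ge\nu\Big(2s-2+\frac{(1-\varepsilon)^2s}{\Lambda'}\Big).$$
Since $s/\Lambda\to\infty$ and $\varepsilon$ is arbitrary, (d) follows. ∎

## Appendix B: Proof of Lemma 7

We use two standard facts about the pairing model of random cubic multigraphs on $N$ nodes, as $N\to\infty$ [17], [18].

- For every fixed $g\ge3$, the girth is at least $g$ with probability bounded away from zero.
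- Conditioned on being simple, the graph has the following properties with probability tending to one: it is 3-connected, and every set $S$ of at most $N/2$ nodes has at least $|S|/6$ outgoing links.

**From sparse subsets to $M_s$.** Let $K$ have the two properties in the second fact, with $N>36s$. Write $e(S)$ for the number of links inside $S$. Suppose that $0\le\xi\le1/2$, $\iota\in\{0,1\}$, and
$$e(S)\le(1+\xi)|S|-\iota\qquad\text{whenever }1\le|S|\le36s.\tag{12}$$
We show that
$$M_s(K)\le s+\frac{s-\iota}{1-\xi}.\tag{13}$$

Let $r(F)\le s$, and let $K-F$ have $y+1$ components, so that $|F|\le s+y$. We may assume $y\ge1$. Every component has at least three outgoing links in $K$. Hence $3y\le2|F|$, and so $|F|\le3s$. By expansion, the components with at most $N/2$ nodes contain at most $12|F|\le36s$ nodes in total. So exactly one component is larger. Let $S$ be the union of the other $y$ components.

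A component with $v$ nodes has at most $3(v-1)/2$ links. Therefore
$$|F|\ge3|S|-e(S)-\tfrac32(|S|-y)\ge(2-\xi)y+\iota.$$
Together with $|F|\le s+y$, this gives $(1-\xi)y\le s-\iota$ and proves (13).

**Part (a).** Take $K$ of girth greater than $36s$. Then (12) holds with $\xi=0$ and $\iota=1$.

**Part (b).** Since $N\ge36/\zeta$, it suffices to show the following. With probability tending to one as $\zeta\to0$, no set of at most $\zeta N$ nodes has $e(S)>(1+\xi)|S|$. Then (12) holds with $\iota=0$.

A minimal violating set induces a graph of minimum degree at least two. If it has $v$ nodes and $m=v+j$ links, then $v<j/\xi$, and exactly $2j$ of its nodes have degree three. In the pairing model, the expected number of such sets is at most
$$\binom Nv\binom v{2j}3^v\frac{(2m-1)!!}{(3N(1-\zeta))^m}.$$
We use $\binom Nv\le(\mathrm eN/v)^v$, $(2m-1)!!\le2(2m/\mathrm e)^m$, $(m/v)^v\le\mathrm e^j$ and $2m\le3\zeta N$. The expectation is then at most
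$$2\binom v{2j}\Big(\frac2{1-\zeta}\Big)^v\Big(\frac\zeta{1-\zeta}\Big)^j\le2z^j,\qquad\text{where }z:=\frac2{\xi^2}\Big(\frac2{1-\zeta}\Big)^{1/\xi}\frac\zeta{1-\zeta}.$$
The last step uses $\binom v{2j}\le(\mathrm e/(2\xi))^{2j}$.

By the choice of $\xi$, we have $z=\zeta^{\varepsilon/(1+\varepsilon)+o(1)}$. Summing over $j\ge1$ and $v<j/\xi$ gives at most $(2/\xi)\sum_jjz^j=o(1)$. ∎
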